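# Limits on Directional Search for Quadratics, with and without Randomized Hessian Estimation

Claude

*Autonomous unpublished manuscript*

**Key words:** derivative-free optimization, directional search, lower bound, random search, superlinear convergence

**AMS Subject Classification:** 90C56, 90C53, 65K05

## Abstract

Leventhal and Lewis analyzed exact line searches on strictly convex quadratics in $n$ variables, using either uniformly random directions or directions conjugate with respect to a randomized Hessian estimate. We determine how far both analyses can be improved. For $n\ge4$ and condition number $\kappa\ge3$, every sequence of directions chosen independently of the problem needs order $n\kappa\log(1/\epsilon)$ searches, in the worst case, to reach relative accuracy $\epsilon$. Random search is therefore optimal among such methods, up to an absolute constant. This lower bound fails in dimensions two and three. For the conjugate directions algorithm, with exact second derivatives and a nondegenerate initialization, we find the exact almost sure rate from almost every starting point. Iteration $k$ multiplies the error by $\exp(-(\beta_n+o(1))k)$, where $\beta_n\sim n^{-3}$. The convergence is thus superlinear at every step, rather than only every $n$ steps, but its order is exactly one.

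## 1 Introduction and Motivation

Some directional search methods choose their directions without consulting the current iterate. The methods of Leventhal and Lewis [10], applied to a quadratic, are of this kind: the directions are either purely random or derived from an estimate of the Hessian. We ask how fast such methods can be.

Throughout, $n\ge2$, the objective is a strictly convex quadratic, and line searches and directional second derivatives are exact. We translate the unknown minimizer to the origin and write $f(x)=x^TAx$, with $A$ positive definite. A search in the direction $v_k$ gives

$$x_{k+1}=P_kx_k,\qquad P_k=I-\frac{v_kv_k^TA}{v_k^TAv_k}.\tag{1.1}$$

Thus $P_k$ is an orthogonal projection for the inner product $\langle x,y\rangle_A=x^TAy$. Unmarked norms are Euclidean or Frobenius.

The first result of [10] is that a uniformly random direction multiplies $f$ by at most $1-1/(n\kappa(A))$ in expectation, where $\kappa(A)$ is the condition number. For gradient descent, well-chosen predetermined step sizes improve $\kappa$ to $\sqrt\kappa$ [15]. One might hope for the same from well-chosen predetermined directions.

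Define a *schedule* to be a sequence $V=(v_0,v_1,\ldots)$ of nonzero vectors, deterministic or random with any joint distribution, that is independent of $A$ and of the initial error $x_0$. Its *gain* and its *rate* are

$$G_k(A,x_0)=\mathbf E\log\frac{f(x_0)}{f(x_k)},\qquad \rho(V,\kappa)=\liminf_{k\to\infty}\frac1k\inf_{\kappa(A)\le\kappa,\ x_0\ne0}G_k(A,x_0).$$

Jensen's inequality gives $\mathbf Ef(x_k)\ge e^{-G_k}f(x_0)$, so an upper bound on the gain is a lower bound on the expected error. Let $R_n(\kappa)=\sup_V\rho(V,\kappa)$. Our benchmark is the worst-case rate of steepest descent [1],

$$\sigma(\kappa)=2\log\frac{\kappa+1}{\kappa-1}.$$

We prove that

$$\frac{\sigma(\kappa)}{14n}\le R_n(\kappa)\le\frac{12\,\sigma(\kappa)}{n-3}\qquad(n\ge4,\ \kappa>1).\tag{1.2}$$

The comparison in [10] between $n$ random searches and one steepest descent step is therefore a barrier for all schedules. For schedules not tuned to $\kappa$, we also show that the best coefficient of $1/\kappa$ as $\kappa\to\infty$ lies between $4/n$ and $4/(n-3)$.

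Leventhal and Lewis also prove that their conjugate directions algorithm converges $n$-step superlinearly [10, Theorem 3.6]. Assume that the initial directions are independent and that the initial Hessian estimate is positive definite and not exact. We show that from almost every starting point, almost surely,

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\exp\Big(-\Big(\frac{\gamma_n}{n-1}+o(1)\Big)k\Big).\tag{1.3}$$

Here $\gamma_n\sim n^{-2}$ is the almost sure decay rate of the Hessian error. As a lower bound, Equation 1.3 rules out $p$-step quadratic convergence for every $p$. As an upper bound, it says that each search line eventually points almost exactly at the minimizer, although the directions are computed from curvature alone.

The closest earlier work is that of Stich, Müller and Gärtner [12]. They refine the random search bound in terms of the spectrum, and show that the mean-square bound of [10] for the Hessian error is essentially tight. Lower bounds are known for particular direction rules, including isotropic [8], cyclic [13] and random coordinate [9] rules. Lower bounds for general function-value methods [5] must accommodate acceleration, and so cannot give the dependence on $\kappa$ in Inequality 1.2. We know of no earlier bound of this order for all schedules, and no earlier one-step or exact rate for the conjugate directions algorithm.

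The plane illustrates both questions. Let $c_k$ be the cosine of the $A$-angle between $v_{k-1}$ and $v_k$. When $n=2$, we have $f(x_{k+1})=c_k^2f(x_k)$ for $k\ge1$, so only the conjugacy of consecutive directions matters. Let $A$ be $\mathrm{Diag}(1,\kappa)$ rotated through a uniformly random angle. For unit vectors $v,v'$, we have

$$v^TAv'=\frac{\kappa+1}{2}\,v^Tv'+\frac{\kappa-1}{2}\cos\theta$$

with $\theta$ uniform. The mean of $\log|a+b\cos\theta|$ is $\log(b/2)$ when $|a|\le b$, and is $\log\big((|a|+\sqrt{a^2-b^2})/2\big)$ when $|a|\ge b>0$. Hence

$$\mathbf E\log|c_k|\ge\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

with equality for perpendicular directions. If $x_0$ has a uniformly random $A$-angle, the first search gains only $2\log2$. The bound is attained by alternating between the members of a uniformly random orthonormal basis, and this schedule does better still for smaller condition numbers. Therefore

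$$R_2(\kappa)=2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\tag{1.4}$$

which is exactly the Chebyshev rate. (The order $1/\sqrt\kappa$ for independent directions in the plane follows from a formula in [7].) We will see that $R_3(\kappa)$ has order $(\log\kappa)/\kappa$, so the assumption $n\ge4$ in Inequality 1.2 is necessary.

Section 2 describes the long-run behavior of the Hessian estimate, and Section 3 uses it to prove Equation 1.3. Section 4 treats schedules and can be read independently.

## 2 Randomized Hessian Estimation in the Long Run

We scale Hessian estimates so that they approximate $A$. Under the update of [10], the error $\Delta_k=B_k-A$ evolves in the space $\mathbf S^n$ of symmetric matrices by

$$\Delta_{k+1}=Q(d_k)\Delta_k,\qquad Q(d)\Delta=\Delta-(d^T\Delta d)\,dd^T,\tag{2.1}$$

where the $d_k$ are independent and uniform on the unit sphere. Let $\mathcal F_k$ be the $\sigma$-field generated by $d_0,\ldots,d_{k-1}$, and assume $\Delta_0\ne0$.

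If $\|U\|=1$ and $d$ has coordinates $\xi_i$ in an orthonormal eigenbasis of $U$, then

$$\|Q(d)U\|^2=1-(d^TUd)^2\ge1-\sum_i\xi_i^4\ge\xi_1^2\xi_2^2.\tag{2.2}$$

Hence, almost surely, no $\Delta_k$ vanishes, and we may define

$$U_k=\frac{\Delta_k}{\|\Delta_k\|},\qquad g_k=\log\frac{\|\Delta_k\|}{\|\Delta_{k+1}\|}.$$

Identifying $U$ with $-U$, we regard $U_k$ as a Markov chain on the projective space $\mathcal P$ of $\mathbf S^n$. We will need its averages along arithmetic progressions.

**Lemma 2.3** *There is a probability measure $\pi$ on $\mathcal P$, depending only on $n$, with the following property. Almost surely, for every continuous function $\phi$ on $\mathcal P$, the averages of $\phi(U_k)$ along every infinite arithmetic progression converge to $\int\phi\,d\pi$.*

**Proof** We verify Doeblin's condition. Let $Z=e_1e_2^T+e_2e_1^T$.

First we steer any $U\ne0$ to a nonzero multiple of $Z$. One update makes the $(1,2)$ entry nonzero: use $d=e_1$ if it is nonzero already, and otherwise any $d$ with $(d^TUd)(e_1^Td)(e_2^Td)\ne0$. The directions $e_1,\ldots,e_n$ then erase the diagonal. After that, the two directions $(e_i\pm e_j)/\sqrt2$ together erase the $(i,j)$ and $(j,i)$ entries and change nothing else. We apply them for every pair $\{i,j\}\ne\{1,2\}$.

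Next consider unit vectors $d$ with exactly one of their first two coordinates equal to zero. They satisfy $Q(d)Z=Z$, $Zd\ne0$ and $Zd\perp d$, and the matrices $dd^T$ span $Z^\perp$. Append a list of such vectors for which the matrices $dd^T$ form a basis of $Z^\perp$. Moving one of them in the tangent direction $Zd$ changes $Q(d)Z$, to first order, by a nonzero multiple of $dd^T$. Later updates add only multiples of later basis elements to this perturbation. The resulting derivatives therefore span $Z^\perp$.

For each $U\in\mathcal P$, we now have a list of directions, of a length $M$ depending only on $n$, at which the map from lists to endpoints in $\mathcal P$ is a submersion with value $Z$. Apply the implicit function theorem, with the starting state as a parameter, and change variables. For all starting states near $U$, the law of $U_M$ then dominates a fixed positive multiple of volume on a fixed neighborhood of $Z$. Since $\mathcal P$ is compact, one multiple and one neighborhood serve for all starting states.

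This is Doeblin's condition, and it passes to the chain observed every $q$ steps, for any $q\ge1$. These chains are therefore uniformly ergodic with a common invariant law $\pi$, and obey the strong law of large numbers from any initial distribution [11, Chs. 16–17]. We apply it to a countable dense set of functions $\phi$. $\square$

**Theorem 2.4** *There is a constant $\gamma_n$ such that, almost surely, the averages of $g_k$ along every infinite arithmetic progression converge to $\gamma_n$. In particular, $\|\Delta_k\|=e^{-\gamma_nk+o(k)}$. Moreover,*

$$\frac1{n(n+2)}\le\gamma_n\le\frac1{(n-1)(n+2)}+O\Big(\frac{\log n}{n^4}\Big).$$

**Proof** We have $\mathbf E[g_k\mid\mathcal F_k]=\phi(U_k)$, where $\phi(U)=-\frac12\mathbf E\log(1-(d^TUd)^2)$. By Inequality 2.2, the logarithm has uniformly bounded second moments. Hence $\phi$ is continuous, and the strong law for martingales applies to $g_k-\phi(U_k)$. Lemma 2.3 now gives the first claim, with $\gamma_n=\int\phi\,d\pi$. The lower bound follows from $-\log(1-t)\ge t$ and the identity (see [10, 12])

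$$\mathbf E(d^TUd)^2=\frac{2\|U\|^2+(\operatorname{tr}U)^2}{n(n+2)}.$$

For the upper bound, let $T_k$ be the traceless part of $\Delta_k$. It is nonzero for $k\ge1$, because $d_{k-1}^T\Delta_kd_{k-1}=0$. With $s=d_k^T\Delta_kd_k$ and $s_0=d_k^TT_kd_k$, direct calculation gives

$$\|T_{k+1}\|^2=\|T_k\|^2+\frac{n-1}{n}s^2-2ss_0\ge(1-X)\|T_k\|^2,\qquad X=\frac{n\,s_0^2}{(n-1)\|T_k\|^2}.$$

Condition on $\mathcal F_k$. Then $\mathbf EX=2/((n-1)(n+2))$. In an eigenbasis of $T_k$, Cauchy–Schwarz gives $X\le\frac n{n-1}\sum_i(\xi_i^2-1/n)^2$. Hence $1-X\ge\xi_1^2\xi_2^2$ and $\mathbf E\log^2(1-X)=O(\log^2n)$.

For a standard Gaussian vector $y$ and a traceless $T$ of norm one, the eighth moment of $y^TTy$ is bounded by an absolute constant, while $\mathbf E\|y\|^{16}\ge n^8$. Thus $\mathbf EX^4=O(n^{-8})$. Comparing power series shows

$$-\log(1-X)\le X+X^2\big(1-\log(1-X)\big),$$

so the left side has mean at most $\mathbf EX+O(n^{-4}\log n)$. Since $\|\Delta_k\|\ge\|T_k\|$, the martingale strong law completes the proof. $\square$

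We also need to know that individual entries of $U_k$ are rarely small.

**Lemma 2.5** *Let $a_k,b_k$ be $\mathcal F_{k-1}$-measurable vectors of unit $A$-norm, and let $\eta_k=-\log|a_k^TU_kb_k|$. There is a constant $C$ such that, almost surely, $\eta_k=O(\log k)$ and*

$$\limsup_{k\to\infty}\frac1k\sum_{j=1}^k(\eta_j-K)_+\le Ce^{-K/4}\qquad(K=1,2,\ldots).$$

**Proof** The $\eta_k$ are bounded below. Condition on $\mathcal F_{k-1}$ and write $a,b,U$ for $a_k,b_k,U_{k-1}$. Then $|a^TU_kb|\ge|p(d_{k-1})|$, where

$$p(d)=(a^TUb)\|d\|^4-(d^TUd)(a^Td)(b^Td).$$

This quartic form is nonzero. If $a^TUb\ne0$, we see this by taking $d\perp a$, and otherwise $p$ is a product of nonzero polynomials. By compactness, the maximum of $|p|$ on the unit ball is bounded away from zero, uniformly in $a,b,U$.

By the multivariate Remez inequality [4], a nonzero quartic has modulus at most $t$ times its maximum on at most a fraction $4nt^{1/4}$ of the ball. By homogeneity, the same bound holds on the sphere. Hence $\mathrm{pr}\{\eta_k>t\mid\mathcal F_{k-1}\}\le C'e^{-t/4}$. The first claim follows from the Borel–Cantelli lemma and the second from the martingale strong law. $\square$

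## 3 The Conjugate Directions Algorithm

On our quadratic, Algorithm 3.1 of [10] takes the following form.

**Algorithm 3.1** *Given $x_0$, $B_0$ and $v_{-n},\ldots,v_{-1}$, repeat for $k=0,1,2,\ldots$*

1. *Choose $v_k\ne0$ with $v_j^TB_kv_k=0$ for $k-n<j<k$.*
2. *Obtain $x_{k+1}$ from Equation 1.1.*
3. *Obtain $B_{k+1}$ from Equation 2.1.*

Call the initialization *nondegenerate* if $B_0$ is positive definite, $B_0\ne A$, and the initial directions are linearly independent. We assume this throughout the section. It covers the choice suggested in [10], namely $B_0=I$ with the standard basis, unless that estimate is already exact.

Normalize the directions so that $\|v_k\|_A=1$ and $\langle v_k,v_{k-n}\rangle_A\ge0$, and let $c_k=\langle v_{k-1},v_k\rangle_A$. The directions do not depend on $x_0$.

**Lemma 3.2** *Almost surely, for all $k\ge0$, the matrix $B_k$ is invertible, $v_k$ is determined up to sign, and $v_{k-n+1},\ldots,v_k$ are independent. Furthermore, $c_k\ne0$ for all $k\ge1$.*

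**Proof** Positive definiteness settles the case $k=0$. For the induction step, condition on $\mathcal F_{k-1}$ and write $B=B_{k-1}$, $d=d_{k-1}$ and $e(d)=d^T\Delta_{k-1}d$. A polynomial that is nonzero somewhere on the sphere is nonzero almost everywhere on it.

We have $\det B_k/\det B=1-e(d)\,d^TB^{-1}d$. At a unit eigenvector of $B$ with eigenvalue $\mu$, this equals $d^TAd/\mu\ne0$. So $B_k$ is almost surely invertible.

Let $w\ne0$ be a Euclidean normal to the span of $v_{k-n+1},\ldots,v_{k-1}$. Then $v_k$ is a multiple of $B_k^{-1}w$. Fix $a\ne0$ and let $\alpha=a^TB^{-1}w$. The Sherman–Morrison formula gives

$$\frac{\det B_k}{\det B}\,a^TB_k^{-1}w=\alpha-e(d)\Big(\alpha\,d^TB^{-1}d-(a^TB^{-1}d)(w^TB^{-1}d)\Big).$$

If $\alpha\ne0$, the right side is nonzero at $d=w/\|w\|$. If $\alpha=0$, it is a product of nonzero forms. In either case $a^Tv_k\ne0$ almost surely. Taking $a=w$ gives independence, and taking $a=Av_{k-1}$ gives $c_k\ne0$. $\square$

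Write $m=n-1$ and $\gamma=\gamma_n$. The symbol $\varepsilon_k$ denotes any scalar, vector or matrix whose norm is at most $e^{-\gamma k+o(k)}$ along the given sample path. For $k-n<j<k$, Theorem 2.4 gives

$$\langle v_j,v_k\rangle_A=-v_j^T\Delta_kv_k=\varepsilon_k.$$

Thus $v_{k-n},\ldots,v_{k-1}$ have Gram matrix $I+\varepsilon_k$. Expanding $v_k$ in this basis and using the normalization, we obtain

$$v_k=v_{k-n}+\varepsilon_k.\tag{3.3}$$

In particular, $v_k$ converges along each residue class $r$ modulo $n$, to a limit $w_r$.

Although the directions are asymptotically $n$-periodic, the error will split into only $m$ components, because each iterate is $A$-orthogonal to the preceding direction. The sizes of these components are governed by

$$\ell_k=-\sum_{1\le j\le k,\ \ j\equiv k\ (\mathrm{mod}\ m)}\log|c_j|.$$

The next result shows that the sizes become evenly spaced on a logarithmic scale. It relies on the periods $n$ and $m$ being coprime.

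**Lemma 3.4** *Almost surely, $\ell_k-\ell_{k-1}=(\gamma/m+o(1))k$.*

**Proof** Apply Lemma 2.5 with $a_k=v_{k-1}$ and $b_k=v_{k-n}$. By Equation 3.3,

$$|c_k|=\|\Delta_k\|\,\big|v_{k-1}^TU_kv_{k-n}+\varepsilon_k\big|.$$

Since $\eta_k=O(\log k)$, we deduce $-\log|c_k|=-\log\|\Delta_k\|+\eta_k+o(1)$. Therefore

$$\ell_k-\ell_{k-1}=\sum_{2\le j\le k,\ \ j\equiv k\ (\mathrm{mod}\ m)}(g_{j-1}+\eta_j-\eta_{j-1})+o(k).$$

By Theorem 2.4, the terms $g_{j-1}$ contribute $(\gamma/m+o(1))k$. It remains to show that the other terms contribute $o(k)$.

Fix $K$, and consider a residue class modulo $mn$ whose members are congruent to $r$ modulo $n$. By uniform continuity and Lemma 2.3, the averages of $\min(\eta_j,K)$ along this class converge to

$$I_r=\int\min\big(-\log|w_{r-1}^TUw_r|,\,K\big)\,d\pi(U).$$

The randomness of the $w_r$ is harmless, since Lemma 2.3 holds for all continuous functions simultaneously.

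Every class modulo $m$ is a union of $n$ classes modulo $mn$, one for each $r$. Along every class modulo $m$, the truncated averages thus have the same limit $\frac1n\sum_rI_r$. So the differences $\min(\eta_j,K)-\min(\eta_{j-1},K)$ contribute $o(k)$. By Lemma 2.5, removing the truncation changes the sum by at most $(2Ce^{-K/4}+o(1))k$. Now let $K\to\infty$. $\square$

**Theorem 3.5** *Consider Algorithm 3.1 with a nondegenerate initialization. Almost surely, there are $n-1$ hyperplanes through the minimizer such that every $x_0$ outside them gives*

$$\lim_{k\to\infty}\frac1k\log\frac{\|x_{k+1}\|}{\|x_k\|}=-\frac{\gamma_n}{n-1},\qquad\lim_{k\to\infty}\frac{\log\|x_k\|}{k^2}=-\frac{\gamma_n}{2(n-1)}.$$

*In particular, for Lebesgue almost every fixed $x_0$, both limits hold almost surely.*

**Proof** All geometry in this proof refers to $\langle\cdot,\cdot\rangle_A$. For $k\ge1$, the iterate $x_k$ lies in $H_k=v_{k-1}^\perp$. Since $c_k\ne0$, the map $P_k:H_k\to H_{k+1}$ is bijective. Hence the linear map $x_0\mapsto x_k$ is onto $H_k$.

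Apply the Gram–Schmidt process to $v_{k-1},v_k,\ldots,v_{k+m-1}$ and discard the first vector. This gives an orthonormal basis $b^k_k,\ldots,b^k_{k+m-1}$ of $H_k$, with $b^k_j=v_j+\varepsilon_k$. Let $y_k\in\mathbf R^m$ be the coordinate vector of $x_k$, with the coefficient of $b_j^k$ placed in position $j$ modulo $m$.

The projection $P_k$ fixes $b_j^k$ for $j>k$, and

$$P_kb^k_k=-c_kb',\qquad b'=\frac{v_{k-1}-c_kv_k}{\sqrt{1-c_k^2}}.$$

By Equation 3.3, $b'=v_{k+m}+\varepsilon_k$. So $b^k_{k+1},\ldots,b^k_{k+m-1},b'$ is an orthonormal basis of $H_{k+1}$ within $\varepsilon_k$ of $b^{k+1}_{k+1},\ldots,b^{k+1}_{k+m}$. Consequently

$$y_{k+1}=O_kD_ky_k,$$

where $O_k=I+\varepsilon_k$ is orthogonal, and $D_k$ is the identity with its diagonal entry in position $k$ modulo $m$ replaced by $-c_k$.

We now factor out the diagonal part, as in Levinson-type theorems for difference equations [3]. Let $\Pi_k=D_{k-1}\cdots D_1$. For $k>m$, its diagonal entries have moduli $e^{-\ell_{k-m}},\ldots,e^{-\ell_{k-1}}$. By Lemma 3.4, the first of these is eventually the largest, and the condition number of $\Pi_k$ is

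$$\exp\Big(\Big(\frac{m-1}m\gamma+o(1)\Big)k\Big).$$

This grows more slowly than $O_k-I$ decays. Indeed, $z_k=\Pi_k^{-1}y_k$ satisfies $z_{k+1}=\Pi_{k+1}^{-1}O_k\Pi_{k+1}z_k$, where

$$\|\Pi_{k+1}^{-1}O_k\Pi_{k+1}-I\|\le e^{-\gamma k/m+o(k)}.$$

These matrices are invertible and their deviations from $I$ are summable, so their product converges to an invertible matrix. Hence $z_k$ converges, and the linear map $x_0\mapsto z_\infty=\lim z_k$ is onto $\mathbf R^m$.

Outside $m$ hyperplanes, every coordinate of $z_\infty$ is nonzero. For such $x_0$,

$$\log\|x_k\|=\log\|\Pi_kz_k\|+O(1)=-\ell_{k-m}+O(1).$$

Lemma 3.4 gives the first limit, and summation gives the second. The last assertion follows from Fubini's theorem. $\square$

For these starting points, the number of iterations needed to reach error $\epsilon$ is asymptotic to $\sqrt{2(n-1)\gamma_n^{-1}\log(1/\epsilon)}$ as $\epsilon\to0$. The coefficient does not depend on $A$, and it is asymptotic to $\sqrt2\,n^{3/2}$ for large $n$.

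## 4 Search Along Prescribed Directions

### A Lower Bound for All Schedules

We use the problems

$$A_\lambda=I-(1-\lambda)uu^T,\qquad x_0=u,$$

where $u$ is a unit vector and $0<\lambda\le1$. Viewing an iterate as a polynomial in a problem parameter is a familiar route to lower bounds for oblivious methods [2]. Here the degree alone is not enough, as Equation 1.4 suggests. We instead control growth in the complex plane.

**Lemma 4.1** *Let $v_0,\ldots,v_{k-1}$ be directions not parallel to $u$. Let $q_j$ be the squared cotangent of the Euclidean angle between $u$ and $v_j$, and let $L(r)=\sum_j\log(1+rq_j)$. There is a polynomial $N$ such that*

$$N(0)=1,\qquad\log|N(z)|\le L(|z|)\quad(z\in\mathbf C),$$

*and such that, on the problem $(A_\lambda,u)$,*

$$\log\frac{f(x_0)}{f(x_k)}\le2\big(L(\lambda)-\log|N(\lambda)|\big).$$

**Proof** Scale so that $v_j=t_ju+w_j$, where $w_j\perp u$ is a unit vector and $t_j^2=q_j$. Define

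$$M_j(z)=(1+zq_j)I-v_jv_j^TA_z,\qquad N(z)=u^TM_{k-1}(z)\cdots M_0(z)u.$$

Since $A_0u=0$, we have $N(0)=1$. Since $M_j(\lambda)=(1+\lambda q_j)P_j$, we have $u^Tx_k=e^{-L(\lambda)}N(\lambda)$. The last claim now follows from $f(x_k)\ge\lambda(u^Tx_k)^2$ and $f(x_0)=\lambda$.

For complex $z\ne0$, let $S=A_{|z|}^{1/2}$, $a=Sv_j$ and $b=S^{-1}A_zv_j$. Then

$$SM_j(z)S^{-1}=(b^Ta)I-ab^T,\qquad\|a\|^2=\|b\|^2=1+|z|q_j.$$

This matrix annihilates $a$. For $x\in\mathbf C^n$ Hermitian-orthogonal to $a$, Bessel's inequality gives

$$\|(b^Ta)x-(b^Tx)a\|^2=|b^Ta|^2\|x\|^2+|b^Tx|^2\|a\|^2\le\|a\|^2\|b\|^2\|x\|^2.$$

Its spectral norm is therefore at most $1+|z|q_j$. Conjugating every factor by $S$ leaves $N(z)$ unchanged, because $u$ is an eigenvector of $S$. The growth bound follows. $\square$

Now take $u$ uniform on the sphere and independent of the schedule. Each $q_j$ is distributed as a ratio $q=\chi_1^2/\chi_{n-1}^2$ of independent chi-squared variables. Whatever the dependence among the directions,

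$$\mathbf EL(r)=k\Lambda(r),\qquad\text{where }\Lambda(r)=\mathbf E\log(1+rq).$$

For $n\ge4$ we have $\mathbf Eq=1/(n-3)$, and hence $\Lambda(r)\le r/(n-3)$. For $n\le3$ the mean of $q$ is infinite, which accounts for the exceptional dimensions.

We combine this with the classical harmonic measure approach to minimum modulus estimates, using two standard facts [6]. First, if $\omega$ is harmonic measure at $0$ for a bounded domain containing $0$, then subharmonicity gives

$$0=\log|N(0)|\le\int\log|N|\,d\omega.\tag{4.2}$$

Second, for the disc $|z|<r$ slit along $[\delta,r]$, the circle has harmonic measure $\frac4\pi\arctan\sqrt{\delta/r}$ at $0$.

**Theorem 4.3** *For every $n\ge4$ and $\kappa>1$, there is a distribution on problems with $\kappa(A)\le\kappa$ such that, for every schedule and every $k$,*

$$\mathbf E\log\frac{f(x_0)}{f(x_k)}\le\frac{12\,\sigma(\kappa)}{n-3}\,k.$$

*For $\kappa\ge3$, the right side can be replaced by $6\Lambda(3/\kappa)\,k$. That bound holds for all $n\ge2$, and is at most $18k/((n-3)\kappa)$ for $n\ge4$.*

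**Proof** Take a disc $|z|<r$ slit along a closed interval $J\subset[1/\kappa,\min(1,r)]$. Draw $\lambda$, independently of $u$, from the normalized restriction $\nu$ of $\omega$ to $J$. Inequality 4.2 gives

$$0\le\omega(J)\int\log|N|\,d\nu+(1-\omega(J))L(r).$$

Since $L$ is nondecreasing, $\int(L-\log|N|)\,d\nu\le L(r)/\omega(J)$. By Lemma 4.1,

$$\mathbf E\log\frac{f(x_0)}{f(x_k)}\le\frac{2k\Lambda(r)}{\omega(J)}.\tag{4.4}$$

For $\kappa\ge3$, choose $r=3/\kappa$ and $J=[1/\kappa,3/\kappa]$. Then $\omega(J)=1/3$, and all the claims follow since $\sigma(\kappa)\ge4/\kappa$.

For $\kappa<3$, choose $r=2$ and $J=[1/\kappa,1]$. Average the Green function $\log\big|\frac{4-tz}{2(z-t)}\big|$ over $t$ with the arcsine law on $J$. The result is harmonic in the slit disc, zero on the circle, and at least $\log2$ at the origin. On $J$ it is at most $\log\frac{8\kappa}{\kappa-1}$, because there the average of $\log|z-t|$ equals $\log(|J|/4)$. The maximum principle gives

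$$\omega(J)\ge\frac{\log2}{\log(8\kappa/(\kappa-1))}.$$

With $y=(\kappa+1)/(\kappa-1)\ge2$, we have $8\kappa/(\kappa-1)=4(y+1)\le y^4$. So the denominator is at most $2\sigma(\kappa)$. Inequality 4.4 completes the proof, since $8/\log2<12$. $\square$

Suppose $n\ge4$, $\kappa\ge3$ and $0<\epsilon<1$. By Markov's inequality, a schedule that achieves $f(x_k)\le\epsilon f(x_0)$ with probability at least $1/2$ on every problem with $\kappa(A)\le\kappa$ must have

$$k\ge\frac{n-3}{36}\,\kappa\log\frac1\epsilon.$$

No relation among $n$, $\kappa$ and $\epsilon$ is required. By a change of variables, the same bound holds over the class $\kappa(C^TAC)\le\kappa$ for directions built from a fixed invertible preconditioner $C$.

### Schedules That Match the Bound

Our matching schedules sweep through random orthonormal bases. We analyze them with an averaged form of one half of the Xu–Zikatanov identity [14].

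**Lemma 4.5** *Suppose that successive searches along random directions $v_1,\ldots,v_M$ take a fixed point $x\ne0$ to $x_+$. Let random vectors $y_j$ satisfy $y_1=x$, $y_{M+1}=0$ and $y_j-y_{j+1}\in\mathbf Rv_j$. Then*

$$\mathbf Ef(x_+)\le\Big(1-\frac{f(x)}{W(y)}\Big)f(x),\qquad\text{where }W(y)=\mathbf E\sum_{j=1}^M\frac{(v_j^TAy_j)^2}{v_j^TAv_j}.$$

**Proof** Write the iterates as $x^j=x^{j-1}-t_jv_j$, with $x^0=x$. Since $\langle x^j,v_j\rangle_A=0$, we have

$$\langle x^{j-1},y_j\rangle_A-\langle x^j,y_{j+1}\rangle_A=t_jv_j^TAy_j.$$

Summing gives $f(x)=\sum_jt_jv_j^TAy_j$. Also $f(x)-f(x_+)=\sum_jt_j^2v_j^TAv_j$. Take expectations and apply Cauchy–Schwarz. $\square$

We need one moment estimate. Let $n\ge4$ and let $v_1,\ldots,v_n$ be a uniformly random orthonormal basis. Fix $j$ and write

$$v=v_j,\qquad\alpha=v^TAv,\qquad h=Av-\alpha v.$$

For fixed weights $s_i$ with sum zero, let $T=\sum_{i\ne j}s_iv_iv_i^T$. Then, for any fixed $x$,

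$$\mathbf E[v^TATx\mid v]=0,\qquad\mathbf E[(v^TATx)^2\mid v]\le\frac{2\sum_is_i^2}{n^2-1}\|h\|^2\|x\|^2.\tag{4.6}$$

To see this, note that given $v$, the matrix $T$ is a uniformly rotated traceless symmetric operator on $v^\perp$. Such operators form an irreducible representation of the orthogonal group of $v^\perp$, of dimension $(n-2)(n+1)/2$. So $T$ has mean zero and scalar covariance. Now $v^TATx$ is the inner product of $T$ with the traceless symmetric part of $h\bar x^T$, where $\bar x$ is the projection of $x$ onto $v^\perp$. That part has squared norm at most $\frac{n-2}{n-1}\|h\|^2\|x\|^2$, which gives the estimate.

**Theorem 4.7** *Inequality 1.2 holds for all $n\ge4$ and $\kappa>1$.*

**Proof** Theorem 4.3 gives the upper bound. For $\kappa\ge3$, uniform random search has rate at least $1/(n\kappa)\ge\sigma(\kappa)/(5n)$ by [10].

For $\kappa<3$, sweep through independent random orthonormal bases. Scale $A$ to have spectrum in $[1,\kappa]$. For one sweep from $x$, let $\xi_i=v_i^Tx$ and $y_j=\sum_{i\ge j}\xi_iv_i$. Expanding the squares gives

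$$W(y)=f(x)+\mathbf E\sum_j\frac{(v_j^TAy_{j+1})^2}{v_j^TAv_j}.$$

Let $\theta=(n-j)/(n-1)$. Then $v^TAy_{j+1}=\theta h^Tx+v^TATx$, with weights $s_i=\mathbf 1_{i>j}-\theta$ satisfying $\sum_is_i^2\le(n-1)/4$.

The matrix $F=A-\frac{\kappa+1}2I$ has spectral norm at most $\delta=(\kappa-1)/2$, and $h=Fv-(v^TFv)v$. Hence $\|h\|\le\delta$ and $\mathbf E(h^Tx)^2\le4\delta^2\|x\|^2/n$. By Inequality 4.6,

$$W(y)\le f(x)+\tfrac92\delta^2\|x\|^2\le\big(1+\tfrac98(\kappa-1)^2\big)f(x).$$

By Lemma 4.5 and Bernoulli's inequality, each sweep gains at least

$$\log\Big(1+\frac8{9(\kappa-1)^2}\Big)\ge\frac1{14}\log\Big(1+\frac{4\kappa}{(\kappa-1)^2}\Big)=\frac{\sigma(\kappa)}{14}.\qquad\square$$

Like random search and steepest descent, most schedules do not depend on $\kappa$. For these we can identify the best constant, to within a factor tending to one with $n$. For comparison, $\kappa\sigma(\kappa)\to4$, and the bound of [10] corresponds to the constant $1/n$.

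**Theorem 4.8** *For $n\ge4$,*

$$\frac4n\le\sup_V\ \liminf_{\kappa\to\infty}\ \kappa\,\rho(V,\kappa)\le\frac4{n-3}.$$

**Proof** We begin with the right inequality. Let $a=1/(n-3)$, and suppose that for some $c>2a$, a schedule satisfies $\rho(V,1/\lambda)\ge2c\lambda$ for all small $\lambda>0$. Define $\Phi_k(z)=\frac1k\mathbf E\log|N(z)|$, where $N$ is the polynomial for the first $k$ directions. By Lemma 4.1,

$$\Phi_k(z)\le a|z|\quad(z\in\mathbf C),\qquad\limsup_k\Phi_k(\lambda)\le(a-c)\lambda\quad(\lambda>0\text{ small}).$$

Consider the disc $|z|<r$ slit along both $[1,r]$ and $[-r,-1]$. The map $z\mapsto z^2$ shows that the circle has harmonic measure $\frac4\pi\arctan(1/r)\le4/(\pi r)$. Let $\mu(r)$ be the integral of $|z|$ over the two slits with respect to harmonic measure. As $r\to\infty$, the measure on the slits increases to harmonic measure for the plane slit along the real set $|t|\ge1$. Under that measure, $1/z$ has the arcsine law on $[-1,1]$. Hence $\mu(r)\to\infty$.

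Fix $r$ with $(c/2-a)\mu(r)>4a/\pi$. Shrink the domain by a factor $s$ so small that our bound on $\limsup_k\Phi_k$ holds on the positive slit. Inequality 4.2 gives $\int\Phi_k\,d\omega\ge0$. Fatou's lemma and the symmetry of the slits now give the contradiction

$$0\le s\Big(\Big(a-\frac c2\Big)\mu(r)+\frac{4a}\pi\Big)<0.$$

For the left inequality, fix an integer $p\ge1$. Draw a random orthonormal basis, sweep through it $p+1$ times in the same order, and repeat with independent bases. Scale $A$ to have spectrum in $[1/\kappa,1]$, and consider one block of $M=n(p+1)$ searches from $x$.

Let $\varphi$ equal $1$ up to time $n$, equal $0$ from time $M$ on, and be linear in between. Let $\tau_i$ be the least integer at least $\tau$ that is congruent to $i$ modulo $n$. With $\xi_i=v_i^Tx$, the vectors

$$y_\tau=\sum_{i=1}^n\varphi(\tau_i)\,\xi_iv_i\qquad(1\le\tau\le M+1)$$

satisfy the hypotheses of Lemma 4.5.

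We split $y_\tau=\theta_\tau x+z_\tau/p$ with $|\theta_\tau|\le1$. For $n\le\tau\le np+1$, let $v=v_j$ be the direction used at time $\tau$ and take $\theta_\tau=\varphi(\tau)-1/(2p)$. Then $z_\tau=\frac12\xi_jv+Tx$, where $T$ has the weights $\frac12-\frac ln$ for $l=1,\ldots,n-1$. These sum to zero, and

$$\frac{2\sum_is_i^2}{n^2-1}=\frac{n-2}{6n(n+1)}\le\frac1{4(n+2)}.$$

Since $A^2\preceq A$, we have $\|h\|^2\le\alpha(1-\alpha)$. The fourth moments of the sphere give

$$\mathbf E[(1-\alpha)\xi_j^2]=\frac{\|x\|^2\operatorname{tr}(I-A)+2x^T(I-A)x}{n(n+2)}\ge\frac{\|x\|^2\,\mathbf E(1-\alpha)}{n+2}.$$

Combining these facts with Inequality 4.6, we obtain

$$\mathbf E\frac{(v^TAz_\tau)^2}{\alpha}\le\frac{\mathbf E[\alpha\xi_j^2]}4+\frac{\|x\|^2\,\mathbf E(1-\alpha)}{4(n+2)}\le\frac{\mathbf E\xi_j^2}4=\frac{\|x\|^2}{4n}.$$

There are at most $np$ such times. At the other times, fewer than $2n$ in number, take $\theta_\tau=\varphi(\tau)$, so that $\|z_\tau\|\le\|x\|$.

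We always have $(v^TAy)^2/\alpha\le f(y)\le\|y\|^2$, and also $\|x\|^2\le\kappa f(x)$. The triangle inequality for the seminorm $\sqrt W$ therefore gives

$$\sqrt{\frac{W(y)}{f(x)}}\le\sqrt M+\sqrt{\kappa\Big(\frac1{4p}+\frac{2n}{p^2}\Big)}.$$

By Lemma 4.5, this schedule satisfies

$$\liminf_{\kappa\to\infty}\kappa\,\rho(V,\kappa)\ge\frac{4p^2}{n(p+1)(p+8n)},$$

and the right side tends to $4/n$ as $p\to\infty$. $\square$

Only dimension three remains.

**Corollary 4.9** *As $\kappa\to\infty$,*

$$\Big(\frac12-o(1)\Big)\frac{\log\kappa}\kappa\le R_3(\kappa)\le(9+o(1))\frac{\log\kappa}\kappa.$$

**Proof** For $n=3$, we have $q=t^2/(1-t^2)\le1/(2(1-t))$, with $t$ uniform on $[0,1]$. Integration gives $\Lambda(r)\le\frac r2\big(1+\log(1+2/r)\big)$, and Theorem 4.3 yields the upper bound.

For a uniform direction $v$, the expected relative decrease in $f$ is at least the smallest eigenvalue of $\mathbf E[A^{1/2}vv^TA^{1/2}/(v^TAv)]$. This matrix is diagonal in an eigenbasis of $A$, and each diagonal entry is at least

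$$\int_0^1\frac{t^2\,dt}{t^2+\kappa(1-t^2)}\ge\int_0^1\frac{t^2\,dt}{1+2\kappa(1-t)}\sim\frac{\log\kappa}{2\kappa}.\qquad\square$$

## 5 Conclusion

On strictly convex quadratics in four or more variables, no schedule of exact line searches improves the worst-case order $1/(n\kappa)$ of random search when $\kappa\ge3$. Among schedules not tuned to $\kappa$, repeated sweeps through random bases approach the best constant for large $n$ and $\kappa$. In that regime, $n$ searches are worth one steepest descent step. Randomized Hessian estimation escapes this barrier. With a nondegenerate initialization and from almost every starting point, the conjugate directions algorithm converges superlinearly at each step, at a rate equal to that of the Hessian estimate divided by $n-1$.

Some questions remain open. For schedules tuned to $\kappa$, we place the best coefficient of $1/\kappa$ only between $4/n$ and $18/(n-3)$. Theorem 3.5 is asymptotic, and it does not describe starting points on the exceptional hyperplanes. Its proof also uses the fact that the directions are independent of the iterates, so an extension to non-quadratic functions would need a further argument.
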